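\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}

\title{Constant-Rate String Oblivious Transfer with Disjoint Privacy from Erasures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $1$-out-of-$m$ string oblivious transfer (OT) between
semi-honest parties over a binary erasure channel or source with
erasure probability $p\in(0,1)$. Privacy is \emph{disjoint}: each
unselected string must be hidden on its own. The bootstrap protocol of
Wang and Ishwar has rate at most $1/\log_2 m$. We give a perfectly
private two-message protocol whose rate exceeds $p(1-p)$ for every $m$
and is at least half of capacity. Its rate is exactly optimal among
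protocols in which the receiver's messages ignore the received values
and, for the source, among all protocols with one receiver message and
one reply. For the source with unrestricted discussion, we determine
the capacity within a factor $m/(m-1)$ by a multi-letter expression.
For each $p$ and all large $m$, this capacity is strictly larger than
the two-message rate.
\end{abstract}

\section{Introduction}

In $1$-out-of-$m$ string oblivious transfer (OT), Bob retrieves one of
Alice's $m$ strings without disclosing which one. If the other strings
must be jointly hidden from him, an erasure channel supports a rate of
only $O(1/m)$. Wang and Ishwar \cite{WI} introduced \emph{disjoint
privacy}, under which the other strings are hidden one at a time. Their
bootstrap protocol then attains a rate of order $1/\log m$
\cite[Theorem~IV.1]{WI}. We know of no later improvement.

We show that the rate need not vanish with $m$. For erasure probability
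$p\in(0,1)$, let $\vartheta$ be the fractional part of $mp$. We achieve
\begin{equation}\label{eq:main}
R_{m,1}(p)=\frac{m^2p(1-p)-\vartheta(1-\vartheta)}{m(m-1)}>p(1-p)
\end{equation}
with perfect privacy. This beats the bootstrap rate whenever $m\ge3$
and $p<1-1/m$; in all other cases that rate was already the capacity.
The protocol extends to hiding any $t$ strings jointly
(Section~\ref{sec:sub}). We prove matching converses for two classes of
protocols, each containing the bootstrap protocol, and an
asymptotically matching converse for all protocols when long packets
are erased (Section~\ref{sec:upper}). Finally, we bound the
unrestricted capacity of the binary erasure source within a factor
$m/(m-1)$, and show that further interaction beats \eqref{eq:main} for
all sufficiently large $m$ (Section~\ref{sec:int}). We do not obtain a
closed form for the unrestricted capacity when $1/m<p<1-1/m$.

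The parties are semi-honest and computationally unbounded throughout.
The erasure channel's OT capacity is known for $m=2$ \cite{AC} and,
under joint privacy, for all $m$ \cite{WI,SC}. From \cite{AC,WI} we
take the device of sorting erased and unerased positions into slots.
Encoding Bob's choice as a codeword is due to Kolesnikov and Kumaresan
\cite{KK}, who use it for computationally secure OT extension. Linear
codes give perfectly private string OT in \cite{BCS}. Our converses use
the averaging behind Plotkin's bound \cite{Pl}, and one is modeled on
Ahlswede's wringing argument \cite{Ah}. Koyama and Watanabe \cite{KW}
recently had Alice decode two candidates for Bob's observation from a
hash, under a symmetry condition. Section~\ref{sec:int} uses this idea
with a list of candidates, as in interactive hashing \cite{NOVY}.
Interaction has also been used to improve lower bounds for other
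channels \cite{SWY}.

\section{Problem Formulation}

We recall the model of \cite{WI} and then define the rate function.
Logarithms are binary, $h$ is the binary entropy, and
$[m]=\{1,\ldots,m\}$. The parameters $m\ge2$, $1\le t<m$ and $0<p<1$
stay fixed as $n\to\infty$.

\subsection{String OT with $t$-wise Privacy}

Alice holds independent uniform $k$-bit strings $A=(A_1,\ldots,A_m)$,
and Bob holds an independent uniform $B\in[m]$. They have discrete
local randomness $Z_A$ and $Z_B$. Alice has $n$ bits $X$, and Bob sees
a copy $Y$ in which each bit is independently erased with probability
$p$. For the source BES$(p)$, $X$ is uniform and given at the start.
For the channel BEC$(p)$, Alice chooses the bits, possibly between
messages. A BES protocol is thus also a BEC protocol. The parties
exchange noiseless messages, whose transcript $M$ takes finitely many
values, and Bob outputs $\hat A$.

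A rate $R$ is achievable if there are protocols with $k/n\to R$ and
$\epsilon\to0$ such that $\Pr[\hat A\ne A_B]\le\epsilon$,
\begin{align}
I(B;A,Z_A,X,M)&\le\epsilon,\label{eq:bob}\\
I(A_T;A_b,Z_B,Y,M\mid B=b)&\le\epsilon\label{eq:alice}
\end{align}
for all $b$ and all $T\subseteq[m]\setminus\{b\}$ of size $t$. Here
$A_T=(A_i)_{i\in T}$. Privacy is \emph{perfect} if both left sides are
zero. The capacity $C_{m,t}(p)$ is the largest achievable rate.
Disjoint privacy is the case $t=1$, and joint privacy is $t=m-1$.

\subsection{The Rate Function}

For $d\in\{0,\ldots,m\}$ put
\[
\psi_t(d)=\frac1t\left(\frac dm-\binom d{t+1}\Big/\binom m{t+1}\right).
\]
Extend $\psi_t$ to $[0,m]$ by linear interpolation and define
\[
R_{m,t}(p)=\psi_t(mp).
\]
Since $\psi_1(d)=d(m-d)/(m(m-1))$ at integers, this agrees with
\eqref{eq:main}. The function $\psi_t$ is concave because
$\binom d{t+1}$ is convex in the integer $d$. If $D$ is a uniform
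$d$-subset of $[m]$, $|T|=t$ and $b\notin T$, then
\begin{equation}\label{eq:psi}
\Pr[b\in D,\ T\not\subseteq D]=t\psi_t(d).
\end{equation}
For $T=\{i_1,\ldots,i_t\}$, the left side is the sum over $r\le t$ of
$\Pr[b,i_1,\ldots,i_{r-1}\in D,\ i_r\notin D]$. These terms are
nonincreasing in $r$, so $R_{m,t}$ is nonincreasing in $t$. Jensen's
inequality with $d$ binomial gives
\begin{equation}\label{eq:jensen}
R_{m,t}(p)\ge(p-p^{t+1})/t.
\end{equation}
This is strict for $t=1$, since $\psi_1$ has negative second
differences.

\section{String OT with Perfect Privacy}\label{sec:sub}

The bootstrap protocol makes several independent transfers, and a
string may be protected by only one of them. In the {\bf SUBSET}
protocol below, a constant fraction of all the erasures protects each
string. We describe it for the BES.

\subsection{Subset Protocol}

Let $w$ be the law of a random subset of $[m]$ whose size is
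$\lfloor mp\rfloor$ or $\lceil mp\rceil$ with mean $mp$, and which is
uniform given its size. Put $n'=n-n^{2/3}$ and
\[
k=\lfloor n'R_{m,t}(p)-2^m-2\log m-1\rfloor .
\]
For each $D\subseteq[m]$, create $\lfloor n'w(D)\rfloor$ slots labeled
$D$, and let $D_j$ be the label of slot $j$. Fix public binary matrices
$G_1,\ldots,G_m$, to be chosen below, with $k$ rows and one column per
slot. Column $j$ of $G_i$ is zero whenever $i\in D_j$.

\begin{itemize}
\item Bob fills the slots with $B\in D_j$ with erased positions, and
the other slots with unerased positions, uniformly without replacement.
He sends the assignment, or aborts if he runs out of either kind.
\item Alice forms the vector $\bar X$ of her bits in slot order. She
sends $A_i\oplus G_i\bar X$ for every $i\in[m]$.
\item Bob knows every bit on which $G_B\bar X$ depends, and so recovers
$A_B$.
\end{itemize}

\subsection{Analysis and Achievable Rates}

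Bob needs at most $n'p$ erasures and $n'(1-p)$ non-erasures, so he
aborts with vanishing probability. By the symmetry of $w$, the numbers
he needs do not depend on $B$. Thus aborting is independent of
$(A,X,B)$. Given $(A,X,B)$ and no abort, the erasure pattern is
exchangeable, so the assignment is a uniform injection from slots to
positions. Bob's privacy is therefore perfect.

To choose the matrices, draw their unconstrained entries independently
and uniformly. Fix $b$, a set $S\not\ni b$ of size $s\in[t]$, and
nonzero row vectors $(c_i)_{i\in S}$. The entries of
$\sum_{i\in S}c_iG_i$ at slots with $b\in D_j$ and
$S\not\subseteq D_j$ are independent uniform bits. By \eqref{eq:psi},
the number of such slots is at least
\[
n'sR_{m,s}(p)-2^m\ge s(k+2\log m+1).
\]
The probability that these entries all vanish for some $b$, $S$ and
$(c_i)$ is thus at most
\[
m\sum_{s\ge1}m^s\,2^{sk}\,2^{-sk}(2m^2)^{-s}=\frac m{2m-1}<1 .
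\]
Fix matrices for which this never happens. For every $b$ and $T$, the
$tk$ rows of $(G_i)_{i\in T}$ are then linearly independent on the
slots erased when $B=b$. Hence the pads $(G_i\bar X)_{i\in T}$ are
jointly uniform given $(A,Y,Z_B)$ and $B=b$. The ciphertext with index
$b$ is determined by $(A_b,Y,Z_B)$. Those with indices outside
$T\cup\{b\}$ are masked by their own independent strings $A_i$. So the
left side of \eqref{eq:alice} is zero, and we have proved the
following.

\begin{theorem}\label{thm:sub}
Over the BES$(p)$ or BEC$(p)$, the {\bf SUBSET} protocol achieves the
rate $R_{m,t}(p)$ with perfect $t$-wise privacy. In particular,
$C_{m,1}(p)\ge R_{m,1}(p)>p(1-p)$ for every $m$.
\end{theorem}

For comparison, the best rate in \cite[Theorem~IV.1]{WI} is
\[
R_{\rm boot}=\max\Big(\sum_{i=1}^u
\frac1{\min(1-p,\,p/(s_i-1))}\Big)^{-1},
\]
over $s_1,\ldots,s_u\in\{2,\ldots,m\}$ with $\prod_i s_i\ge m$. The
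$i$-th summand is at least $s_i$, so $R_{\rm boot}\le1/\log m$.

Let $m\ge3$ and $p<1-1/m$. Any choice with $u\ge2$ gives at most
$\frac12\min(p,1-p)\le p(1-p)$. The choice $u=1$ gives $p/(m-1)$. This
is also below $R_{m,1}(p)$, because $\psi_1(d)\ge d/(m(m-1))$ for
$d\le m-1$, strictly for $1\le d\le m-2$. Hence
$R_{m,1}(p)>R_{\rm boot}$. At $p=1/2$ the two rates are as follows.
\begin{center}
\begin{tabular}{c|ccc}
$m$ & $3$ & $10$ & $1024$\\\hline
$R_{\rm boot}$ & $1/4$ & $1/8$ & $1/20$\\
$R_{m,1}$ & $1/3$ & $5/18$ & $256/1023$
\end{tabular}
\end{center}

A first upper bound comes from restricting $B$ to $[t+1]$ and treating
the other strings as Alice's randomness. This multiplies $\epsilon$ by
at most $m$ and yields $1$-out-of-$(t+1)$ OT with joint privacy. The
capacity of that task over the BEC$(p)$ is $\min(p/t,1-p)$
\cite[Corollary~1]{SC}. The ratio of the right side of
\eqref{eq:jensen} to this value is smallest at $p=t/(t+1)$, where it
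equals $1-(t/(t+1))^t\ge1/2$. Moreover, $\psi_t(d)=d/(tm)$ for
$d\le t$, $\psi_t(m-1)=1/m$ and $\psi_t(m)=0$.

\begin{corollary}\label{cor:half}
For the BES$(p)$ and BEC$(p)$,
\[
R_{m,t}(p)\le C_{m,t}(p)\le\min(p/t,1-p)\le2R_{m,t}(p).
\]
If $p\le t/m$ or $p\ge1-1/m$, then $C_{m,t}(p)=R_{m,t}(p)$.
\end{corollary}

\section{Upper Bounds}\label{sec:upper}

Alice cannot tell Bob's $m$ choices apart. We can therefore attach $m$
receivers, one for each choice, to a single copy of Alice, and compare
their erasure sets.

\subsection{Coupling the Choices}

Each message is computed from its sender's view. Hence, in both models,
the law of $(A,Z_A,X,Z_B,Y,M)$ given $B=b$ has the form
\begin{equation}\label{eq:fact}
\alpha(a,z_A,x,\mu)\,\beta_b(z_B,y,\mu)\,W(y|x),
\end{equation}
where $W$ is the $n$-fold erasure channel.

Take protocols achieving a rate $R$. Let $P_b$ be the law of
$U=(A,X,M)$ given $B=b$, and put $P^*(u)=\max_bP_b(u)$ and
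$\Lambda=\sum_uP^*(u)$. By \eqref{eq:bob} and Pinsker's inequality,
$\Lambda\to1$. Draw $U$ from $P^*/\Lambda$. Given $U$, draw
$Y^{(1)},\ldots,Y^{(m)}$ independently as follows. With probability
$P_b(U)/P^*(U)$, sample $Y^{(b)}$ from the law of $Y$ given $U$ and
$B=b$. Otherwise set $Y^{(b)}=X$. The rest of this section refers to
this coupling, and $E_b$ denotes the erasure set of $Y^{(b)}$.

The law of $(U,Y^{(b)})$ is $1/\Lambda$ times the true law given $B=b$,
plus a remainder of mass $o(1)$ that has no erasures. In particular,
$\Pr[j\in E_b]=p/\Lambda$. By \eqref{eq:fact}, the $Y^{(b)}$ depend on
$U$ only through $(X,M)$.

By \eqref{eq:alice} and concavity,
$H(A_T|Y^{(b)},M)\ge(tk-\epsilon)/\Lambda$. By \eqref{eq:fact}, $Z_B$
is independent of $A$ given $(Y,M,B)$, so it does not help in decoding.
Fano's inequality then gives $H(A_i|Y^{(i)},M)=o(n)$. Hence
\begin{equation}\label{eq:key}
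tk\le I\big(A_T;(Y^{(i)})_{i\in T}\,\big|\,Y^{(b)},M\big)+o(n).
\end{equation}

\subsection{Erasure-Pattern Protocols and Packets}

Call a protocol an \emph{erasure-pattern protocol} if Bob's messages
depend on $Y$ only through the locations of the erasures. It may have
any number of rounds. In this subsection, we also allow each $X_j$ to
be a packet of $\ell$ bits that is erased as a whole.

Reveal the sets $E_T=(E_i)_{i\in T}$ first in \eqref{eq:key}, and then
the packets not seen in $Y^{(b)}$. This gives
\[
tk\le I(U;E_T|Y^{(b)},M)
+\ell\,\E\Big|E_b\setminus\bigcap_{i\in T}E_i\Big|+o(n).
\]
Let $d_j=|\{i:j\in E_i\}|$, which has mean $mp/\Lambda$. By
\eqref{eq:psi} and concavity, the average of the second term over
$(b,T)$ is
\[
\ell t\sum_j\E\psi_t(d_j)\le\ell tn\,\psi_t(mp/\Lambda).
\]
The first term is at most $H(E_T)\le tn\,h(p/\Lambda)$.

For an erasure-pattern protocol, $\beta_b$ depends on $y$ only through
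its erasure set. Then $P_b(u)/P^*(u)$ and the law of the erasure set
given $u$ and $B=b$ depend on $u$ only through $\mu$. So
$U,E_1,\ldots,E_m$ are independent given $M$, and the first term is
zero. Finally, applying the same matrices $G_i$ to each of the $\ell$
bit planes achieves $\ell R_{m,t}(p)$.

\begin{theorem}\label{thm:pattern}
Consider the erasure source or channel with $\ell$-bit packets,
$\ell\ge1$. The largest rate of erasure-pattern protocols with $t$-wise
privacy is exactly $\ell R_{m,t}(p)$. The capacity over all protocols
lies between $\ell R_{m,t}(p)$ and $\ell R_{m,t}(p)+h(p)$.
\end{theorem}

\subsection{Two-Message Protocols}

Now take the BES and $t=1$. Suppose Bob sends one message $M_1$, which
may depend on $Y$ arbitrarily, and Alice replies once. The $Y^{(b)}$
then depend on $U$ only through $(X,M_1)$. For $i\ne b$,
\eqref{eq:key} gives
\begin{align*}
k-o(n)&\le I(X;Y^{(i)}|Y^{(b)},M_1)\\
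&\le\E|E_b|-\sum_jH(X_j|\Omega_j,Y^{(b)},Y^{(i)}),
\end{align*}
where $\Omega_j$ consists of $M_1$ and all bits of $X$ except $X_j$.

Condition on a value of $\Omega_j$, and write $e_{bj}=\Pr[j\in E_b]$
and $\lambda=\Pr[X_j=0]$ under this conditioning. Let $y$ be erased at
$j$. Since $M_1$ is computed from Bob's view,
\[
\Pr[X_j=\xi,\,Y^{(b)}=y]=\tfrac12\Pr[Y^{(b)}=y],\quad\xi\in\{0,1\}.
\]
If $e_{bj}e_{ij}>0$, then $0<\lambda<1$. For $y,y'$ both erased at $j$,
conditional independence gives
\begin{multline*}
\Pr[X_j=\xi,\,Y^{(b)}=y,\,Y^{(i)}=y']\\
=\frac{\Pr[Y^{(b)}=y]\Pr[Y^{(i)}=y']}{4\Pr[X_j=\xi]}.
\end{multline*}
Such pairs have total probability $e_{bj}e_{ij}/(4\lambda(1-\lambda))$,
and each leaves $X_j$ with entropy $h(\lambda)$. Since
$h(\lambda)\ge4\lambda(1-\lambda)$ \cite{To}, the conditional entropy
of $X_j$ is at least $e_{bj}e_{ij}$. Therefore
\[
k-o(n)\le\sum_j\E[e_{bj}(1-e_{ij})].
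\]
The average of $e_{bj}(1-e_{ij})$ over $b\ne i$ equals $\E\psi_1(d)$,
where $d$ is a sum of independent Bernoulli variables with means
$e_{1j},\ldots,e_{mj}$. As $\E e_{bj}=p/\Lambda$, concavity yields
$k\le n\psi_1(mp/\Lambda)+o(n)$.

\begin{theorem}\label{thm:two}
For the BES$(p)$ with disjoint privacy, the largest rate of protocols
with one message from Bob followed by one from Alice is exactly
$R_{m,1}(p)$.
\end{theorem}

The bootstrap protocol belongs to the classes of both theorems when its
transfers run in parallel and Alice speaks last.

\subsection{Arbitrary Protocols at $p=1/2$}

The upper bound in Corollary~\ref{cor:half} is not always tight.
Suppose $m=3$, $t=1$, $p=1/2$ and $k/n\to1/2$. For $i\ne b$,
\eqref{eq:key} gives $k-o(n)\le I(X;Y^{(i)}|Y^{(b)},M)$. This
information equals $I(X;Y^{(i)}|M)-I(Y^{(i)};Y^{(b)}|M)$ and is at most
$H(X|Y^{(b)},M)$. Hence every $H(X|Y^{(i)},M)$ is at least $n/2-o(n)$,
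and
\begin{align*}
n\ge H(X|M)&=I(X;Y^{(i)}|M)+H(X|Y^{(i)},M)\\
&\ge2k+I(Y^{(i)};Y^{(b)}|M)-o(n).
\end{align*}
So $H(X|M)=n-o(n)$ and $I(Y^{(i)};Y^{(b)}|M)=o(n)$.

Reorder the positions uniformly at random and adjoin the order to $M$.
Fix a small $\delta>0$. For $j\le\delta n$, let $\Pi_{ij}$ consist of
$M$ and the first $j-1$ symbols of $Y^{(i)}$, and put
\[
s_{ij}=\Pr[j\notin E_i|\Pi_{ij}],\quad
v_{ij}=\E[(-1)^{X_j}\one_{j\notin E_i}|\Pi_{ij}].
\]
By symmetry and subadditivity over the last $n-j+1$ positions,
$H(X_j|\Pi_{ij})\ge1-O(\delta)-o(1)$. Likewise
$H(X_j|Y^{(i)},M)\ge\Pr[j\in E_i]-o(1)$. By Pinsker's and Jensen's
inequalities, $\E[(-1)^{X_j}|\Pi_{ij}]$ has mean square
$O(\delta)+o(1)$, and $\E[(-1)^{X_j}\one_{j\in E_i}|\Pi_{ij}]$ has mean
square $o(1)$. Thus $\E v_{ij}^2=O(\delta)+o(1)$.

By the chain rule, $I(Y^{(i)};Y^{(b)}|M)$ is a sum of expected
divergences. The $j$-th compares the law of $(Y^{(i)}_j,Y^{(b)}_j)$
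given $(\Pi_{ij},\Pi_{bj})$ with the product of the separate laws given
$\Pi_{ij}$ and $\Pi_{bj}$. The first law puts no mass on
$\{(0,1),(1,0)\}$. The second puts mass
$\frac12(s_{ij}s_{bj}-v_{ij}v_{bj})$ there, so the divergence is at
least this large.

Now sum over the three pairs and over $j\le\delta n$. We have
$\E s_{ij}\ge1/2$, and $s_1s_2+s_1s_3+s_2s_3\ge s_1+s_2+s_3-1$ on
$[0,1]^3$. This gives
$o(n)\ge\lfloor\delta n\rfloor(1/4-O(\delta)-o(1))$, which is false for
small $\delta$. Larger $m$ reduces to $m=3$ by restricting $B$.

\begin{theorem}\label{thm:strict}
For the BES and the BEC, $C_{m,1}(1/2)\le C_{3,1}(1/2)<1/2$ for all
$m\ge3$.
\end{theorem}

\section{Disjoint Privacy with Unrestricted Discussion}\label{sec:int}

In this section $t=1$, and Alice's privacy need not be perfect. Call a
finite source $(U,V)$ \emph{flat} if $P(u,v)=f(u)g(v)$ on its support,
for some functions $f$ and $g$. Let $V'$ be a conditionally independent
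copy of $V$ given $U$, and put $J=I(U;V'|V)$. We show that a flat
source gives rate $J$ for every $m$, and then build good flat sources
from erasures.

\subsection{List Protocol}

Alice has $U^n$ and Bob has $V^n\in\mathcal V^n$. Assume $J>0$, fix
$0<\gamma<J/2$, and set $k=\lfloor n(J-2\gamma)\rfloor$ and
$K=\lceil n^{1/4}\rceil$.

\begin{itemize}
\item Bob sends the type of $V^n$. Let $\mathcal L$ be the set of
sequences $v$ of that type with $P(U^n,v)>0$.
\item Alice sends $r=\max(0,\lfloor\log(|\mathcal L|/K)\rfloor)$ and an
independent, uniformly random function $\varphi$ from $\mathcal V^n$ to
strings of $\lceil n\log|\mathcal V|\rceil$ bits. Bob returns the first
$r$ bits of $\varphi(V^n)$. Let $\mathcal L'\subseteq\mathcal L$ be the
set of sequences that match them.
\item Alice aborts unless $m\le|\mathcal L'|\le3K$. She picks at most
$3K$ coordinates that distinguish the members of $\mathcal L'$. She
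sends these coordinates and the list of restrictions to them, which
takes $o(n)$ bits.
\item Bob sends an ordered $m$-tuple of distinct entries of the list.
His own entry is in place $B$, and the rest are chosen uniformly. Let
$\tilde V_1,\ldots,\tilde V_m$ be the corresponding members of
$\mathcal L'$.
\item Alice sends a fresh universal hash function $G$ with $k$-bit
output, and $A_i\oplus G(\tilde V_i)$ for all $i$. Bob decodes $A_B$
using $\tilde V_B=V^n$.
\end{itemize}

\subsection{Analysis and Achievable Rates}

Let $q$ be the conditional probability of the announced type given
$U^n$. By flatness, each $v\in\mathcal L$ has
$P(v|U^n)=q/|\mathcal L|$. Given Alice's view before the fourth step,
$V^n$ is therefore uniform on $\mathcal L'$. Bob's tuple is then
uniform whatever $B$ is, so his privacy is perfect.

Counting types gives $\Pr[q<x]\le x(n+1)^{|\mathcal V|}$ for all $x>0$.
Since $J>0$ forces $H(V|U)>0$, the probability $P(V^n|U^n)$ is
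exponentially small with high probability. Hence
$\Pr[|\mathcal L|\ge K]\to1$. On that event, $|\mathcal L'|-1$ is
conditionally binomial with mean in $[K-1,2K]$. So the abort
probability vanishes.

For Alice's privacy, fix $B=b\ne i$. Call a triple of sequences
$(u,v,v')$ \emph{good} if
\[
P(u|v)\le2^{-n(J-\gamma)}P(u|v,v')
\]
under the i.i.d.\ law of $(U,V,V')$. By Hoeffding's inequality, bad
triples have mass at most $2^{-cn}$ under that law, for some $c>0$.
Given $(U^n,V^n)=(u,v)$, any other $v'\in\mathcal L$ enters
$\mathcal L'$ with probability
\[
2^{-r}\le2K/|\mathcal L|=2KP(v'|u)/q .
\]
Split according to whether $q<2^{-cn/2}$. The probability that there is
no abort and $(U^n,V^n,\tilde V_i)$ is bad is then at most
$(2K+(n+1)^{|\mathcal V|})2^{-cn/2}$.

For fixed $v$ and $v'$, the $u$ that make the triple good have total
mass at most $2^{-n(J-\gamma)}$ under $P(\cdot|v)$. Bob's view before
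the last step consists of $V^n$, randomness independent of $(U^n,V^n)$,
and $o(n)$ further bits. So, given no abort and a good triple, he can
guess $\tilde V_i$ with probability at most $2^{-n(J-\gamma)+o(n)}$.

The leftover hash lemma \cite{DORS} says that if a variable can be
guessed from side information with probability at most $x$, then its
$k$-bit universal hash is within total variation $\frac12\sqrt{2^kx}$
of uniform, given the side information and the hash function. The other
ciphertexts are handled as in Section~\ref{sec:sub}. Thus $A_i$ is
exponentially close to independent of $A_b$ and Bob's view. A change of
$\Delta$ in total variation moves the conditional entropy of a $k$-bit
variable by at most $\Delta k+h(\Delta)$, so \eqref{eq:alice} follows.

\begin{lemma}\label{lem:list}
For every $m$, a flat source supports disjointly private OT at rate
$I(U;V'|V)$ per sample.
\end{lemma}

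Consider any discussion without inputs on $L$ samples of the BES$(p)$,
with transcript $M$. Let $Y'$ be a conditionally independent copy of
$Y$ given $(X,M)$, and define
\[
\Gamma(p)=\sup\frac1L\,I(X;Y'|Y,M)
\]
over all $L$ and all such discussions. By \eqref{eq:fact}, the pair
$U=(X,M)$, $V=(Y,M)$ is flat. Also, each party's local randomness could
be generated afterwards from that party's share, so it does not affect
privacy. Repeating the discussion on independent blocks and applying
Lemma~\ref{lem:list} gives $C_{m,1}(p)\ge\Gamma(p)$.

Conversely, an OT protocol for the BES is such a discussion if $A$ and
$B$ are regarded as local randomness. Let $(B',Y')$ be a conditionally
independent copy of $(B,Y)$ given $(A,X,M)$. By \eqref{eq:fact}, its
conditional law depends only on $(X,M)$. By \eqref{eq:bob}, $B'$ is
within $o(1)$ in total variation of being independent of $(A,X,M,B,Y)$.
So \eqref{eq:alice} gives
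\[
H(A_{B'}|Y,M,B,B')\ge(1-1/m)k-o(n).
\]
Fano's inequality gives $H(A_{B'}|Y',M,B')=o(n)$. Hence
\begin{align*}
(1-1/m)k-o(n)&\le I(A,X;Y'|Y,M,B,B')\\
&\le I(X;Y'|Y,M)+2\log m.
\end{align*}

\begin{theorem}\label{thm:gamma}
For the BES$(p)$ and every $m\ge2$,
\[
\Gamma(p)\le C_{m,1}(p)\le\frac m{m-1}\,\Gamma(p).
\]
In particular, $C_{m,1}(p)\to\Gamma(p)$ as $m\to\infty$.
\end{theorem}

\subsection{A Gain from Interaction}

The empty discussion gives $\Gamma(p)\ge p(1-p)$. To do better, Alice
plants correlated flags in the parities of groups of bits. Bob reads
one flag and announces its value, but not which flag he read.

\emph{Construction.} Fix an integer $\nu\ge1/(1-p)$ and positive dyadic
rationals $\delta\le1/(12\nu)$ and $z\le\delta/(24\nu)$. Choose
$\kappa$ so that both are multiples of $2^{-\kappa}$. Put
$\theta=1-\delta$ and $\eta=z/(1+z)$. A block has $\nu$ \emph{strong}
groups and $N\ge\nu$ \emph{weak} groups; these are the two classes.
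Each group has $s=\lceil\sqrt N\rceil$ words of $\kappa$ bits, so the
block has $L=(\nu+N)s\kappa$ bits.

\begin{itemize}
\item Alice draws $\Phi\sim{\rm Bernoulli}(\theta)$ and a flag $F_c$
for each group $c$. Strong flags equal $\Phi$. Given $\Phi$, weak flags
are independent Bernoulli bits, with mean $\theta z$ if $\Phi=1$ and
$(1+\theta)z$ if $\Phi=0$. Their overall mean is $z$. Write
$F=(\Phi,(F_c))$ and $a_c(\mu)=\Pr[F_c=\mu]$.
\item Fix public maps $\chi_c:\{0,1\}^\kappa\to\{0,1\}$ that take the
value $\mu$ on a fraction $a_c(\mu)$ of the words. Given $F$, Alice's
block $\tilde X$ is uniform subject to $\chi_c(\Sigma_c)=F_c$ for all
$c$, where $\Sigma_c$ is the XOR of the words of group $c$.
\item Bob picks a group $\tau$. It is a uniform strong group with
probability $\eta$, and a uniform weak group otherwise. He sees all of
group $\tau$. Other words are erased independently, with probability
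$pn_0/(n_0-1)\le1$ in the class of $\tau$, where $n_0$ is the size of
that class, and with probability $p$ in the other class. Let $E$ be the
set of erased bits.
\item Bob announces $M=F_\tau$.
\end{itemize}

The source $U=(\Phi,\tilde X,M)$, $V=(\tau,E,\tilde X_{E^c},M)$ is
flat. For any $\gamma>0$, $n$ copies of it can be made from
$(1+\gamma)nL$ BES samples. Bob draws his patterns and fills slots as
in Section~\ref{sec:sub}. Since $\E|E|=pL$, this fails with
exponentially small probability, and otherwise the assignment is
independent of the patterns. Alice then draws each $\Sigma_c$ and
announces its XOR with the actual sum of the group. Both parties add
this offset to the first word of the group. The offsets are uniform and
independent of $(U,V)$.

Lemma~\ref{lem:list} now gives $C_{m,1}(p)\ge J/L$ for every $m$, so
$\Gamma(p)\ge J/L$ by Theorem~\ref{thm:gamma}. It remains to show that
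$J>Lp(1-p)$ for large $N$. From here on, $o(1)$ refers to $N\to\infty$.

\emph{Decomposition.} Write $\tau',E'$ for the components of $V'$.
Given $(F,M)$, the indices $\tau$ and $\tau'$ are independent with law
$\rho_c=\Pr[\tau=c|F,M]$. Each erasure set depends only on its own
index. Expanding $J=H(V'|V)-H(V'|U)$ gives
\[
J=H(\tau'|V)-H(\tau'|F,M)+H(\tilde X_{E\setminus E'}|V,\tau',E').
\]
Except with conditional probability $(\nu+N)(1-p^2)^s=o(1/L)$, the set
$E$ meets every group other than $\tau$, and $E\cap E'$ meets every
group other than $\tau$ and $\tau'$.

Given $F$, the groups are independent, and any proper subset of a
group's words is uniform. A whole group $c$ with flag $M$ is uniform on
$2^{s\kappa}a_c(M)$ values, regardless of the other flags. So when $E$
meets every group other than $\tau$, Bob's words say nothing about
$\tau'$ beyond $(\tau,M)$. Hence $H(\tau'|V)\ge H(\tau'|\tau,M)-o(1)$.
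The same facts show that the last term of $J$ is at least
\[
\E|E\setminus E'|+\E[\one_{\tau\ne\tau'}\log a_{\tau'}(M)]-o(1).
\]
Since $\tau$ is independent of $F$ and $M=F_\tau$,
\[
H(\tau|M)-H(\tau|F,M)=-\E\log a_\tau(M)-I(F;M).
\]
Combining these relations yields
\begin{multline}\label{eq:J}
J\ge\E|E\setminus E'|
+\E\Big[\one_{\tau=\tau'}\log\frac1{a_\tau(M)}\Big]\\
-I(F;M)-I(\tau;\tau'|M)-o(1).
\end{multline}

\emph{The erasure term.} For weak $c$, $\rho_c\le1/(N\,P(M|F))$, and
$\E[1/P(M|F)]\le2$. Thus
\begin{equation}\label{eq:coll}
\Pr[\tau=\tau'\text{ is weak}]=\E\sum_{c\text{ weak}}\rho_c^2\le2/N .
\end{equation}
Given $(F,M)$, a word of group $c$ is erased with probability
\[
\pi_c=p+\frac{pn_0}{n_0-1}(\bar\rho-\rho_c),
\]
where $n_0$ is the size of the class of $c$ and $\bar\rho$ is the mean
of $\rho$ over that class. The $\pi_c$ average to $p$ in each class and
equal $p$ on strong groups. By \eqref{eq:coll},
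\[
\E|E\setminus E'|=s\kappa\,\E\sum_c\pi_c(1-\pi_c)
\ge Lp(1-p)-\frac{2s\kappa}N .
\]

\emph{The information terms.} Note that $(1-\eta)z=\eta$. By the law of
large numbers for the weak flags, $\Pr[M=1|F]$ converges in probability
to $\mu_1=\eta(1+\theta)$ for \emph{both} values of $\Phi$. So
$I(F;M)=o(1)$.

Let $S$ and $S'$ indicate that $\tau$ and $\tau'$ are strong. Given
$(S,S',M)$, each index is uniform in its class, and the two are
independent unless both are weak. Two distinct weak indices form a
uniform ordered pair. With \eqref{eq:coll}, this gives
\[
I(\tau;\tau'|M)=I(S;S'|M)+O(N^{-1}\log N).
\]
In the limit, $M$ is independent of $\Phi$. Given $(\Phi,M)$, the bits
$S$ and $S'$ are then independent, with mean $\Phi/(1+\theta)$ if $M=1$
and $(1-\Phi)\eta/(1-\mu_1)$ if $M=0$. Their correlation coefficient is
$\delta$ given $M=1$, and at most $\eta/(1-\mu_1)$ given $M=0$.

The mutual information of two bits is at most $\log e$ times their
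$\chi^2$-divergence from independence, which is their squared
correlation. Since $\mu_1\le2\eta\le1/2$,
\[
I(\tau;\tau'|M)\le(2\eta\delta^2+2\eta^2)\log e+o(1).
\]

\emph{The collision term.} The probability that $M=1$ and $\tau=\tau'$
is strong tends to
\[
\frac{\mu_1\theta}{(1+\theta)^2\nu}
=\frac{\eta\theta}{(1+\theta)\nu}\ge\frac\eta{3\nu}.
\]
On this event, $\log(1/a_\tau(M))=\log(1/\theta)\ge\delta\log e$.

Substituting all these estimates into \eqref{eq:J} gives
\[
J-Lp(1-p)\ge\eta\Big(\frac\delta{3\nu}-2\delta^2-2\eta\Big)\log e-o(1).
\]
By the choice of $\delta$ and $z$, the bracket is at least
$\delta/(12\nu)$. So $J>Lp(1-p)$ for large $N$. Since
$R_{m,1}(p)\to p(1-p)$ by \eqref{eq:main}, we obtain our last result.

\begin{theorem}\label{thm:gain}
For every $p\in(0,1)$, $\Gamma(p)>p(1-p)$. Hence there is an $m_0(p)$
such that, for the BES$(p)$ and BEC$(p)$ and all $m\ge m_0(p)$,
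\[
C_{m,1}(p)\ge\Gamma(p)>R_{m,1}(p).
\]
\end{theorem}

Thus the restrictions on the protocol in Theorems~\ref{thm:pattern}
and~\ref{thm:two} cannot be dropped. At $p=1/2$ and large $m$, the
capacity lies strictly between $R_{m,1}(1/2)$ and $1/2$. The gain
constructed above is very small and has not been optimized. The value
of $\Gamma(p)$ remains open.

\end{document}
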